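# Minimax group inference for high-dimensional single index model with even and higher-order links

Claude

*Autonomous unpublished manuscript*

## Abstract

Group inference in the single index model is commonly reduced to linear regression with a transformed response. This fails when no transformation is correlated with the index, as in phase retrieval, a case left open by Yang, Shi, Guo and Zou (2024). We first show that the obstacle is intrinsic: a test that is honest for all links under the linearity condition is powerless against sparse standard Gaussian alternatives of this kind.

We then determine the minimax separation rate, in maximum norm, for Gaussian predictors with an unknown well-conditioned covariance. Let $k$ be the generative exponent of the link, $p_0$ the group size, and $s_X,s_Y$ the sparsities of the precision rows and the coefficients. Assume finite Fisher information, $p\ge n^3$, $p_0\le p/2$ and $s_X\log p\le cn$. For $s_X+2\le s_Y\le cn/\log p$, the rate is $\sqrt{\log(2p_0)/n}+s_X\log p/n$. For $s_Y\ge Cn/\log p$, it becomes

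$$\left\{\frac{\log(2p_0)}n\right\}^{\frac1{2k}}+\left(\frac{s_X\log p}{n}\right)^{\frac{k+1}{2k}}.$$

In the latter regime, for a group of fixed size, the familiar sparsity barrier $\sqrt n/\log p$ is replaced by $n^{k/(k+1)}/\log p$. The optimal test needs no moment condition on the response, but it uses exhaustive search. For $k\ge2$, a bound for low-degree polynomials gives evidence of a computational gap.

## 1 Introduction

The single index model (SIM) allows inference on many predictors without specifying how they act on the response. We observe $n$ independent copies of $(\mathbf X,Y)\in\mathbb R^p\times\mathbb R$, where

$$Y=g(T,\epsilon),\qquad T=\mathbf X^\top\boldsymbol\beta,\qquad \epsilon\perp\mathbf X. \tag{1.1}$$

We take $\mathbb E\mathbf X=0$ and $\mathrm{Var}(T)=1$. Without loss of generality $\epsilon$ is uniform on $(0,1)$, so the link $g$ includes the error distribution. For a given set $\mathcal G$ of size $p_0\ge1$, the problem is to test

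$$\mathbb H_{0,\mathcal G}:\boldsymbol\beta_{\mathcal G}=0\qquad\text{versus}\qquad\mathbb H_{1,\mathcal G}:\|\boldsymbol\beta_{\mathcal G}\|_\infty\ge\rho. \tag{1.2}$$

Let $s_Y$ bound the sparsity of $\boldsymbol\beta$, and let $s_X\ge1$ bound the sparsity of the linear regression of each predictor on the others.

Yang, Shi, Guo and Zou [17] studied (1.2) under the linearity condition (LC), which says that $\mathbb E(\mathbf X\mid T)$ is linear in $T$. Their rank-based test is asymptotically honest, meaning that its level holds uniformly over the null. It detects signals of order $\sqrt{\log p_0/n}$ when $s_X\vee s_Y=o\{\sqrt n/(\log p\log p_0)\}$.

Like the method of [6], it needs a transformation $h$ with $\mathrm{Cov}\{h(Y),T\}\ne0$. No such transformation exists for an even link and a symmetric index. Estimation for links of this type was studied in [12], and [17, Section 5] posed robust group inference for them as an open problem.

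For Gaussian predictors, links are classified by the *generative exponent* of [5]:

$$k(g)=\min\{l\ge1:\ \mathbb E[H_l(T)\mid Y]\text{ is not almost surely zero}\},$$

where $H_l$ is the $l$th orthonormal Hermite polynomial. Some transformation is correlated with $T$ exactly when $k=1$, and phase retrieval has $k=2$. In [5], and in [4] for sparse indices, this exponent governs the computational difficulty of estimation.

The closest lower bounds for inference concern the linear model. Cai and Guo [3] obtained the rate $n^{-1/2}+s_Y\log p/n$ under unknown covariance. Bradic, Fan and Zhu [2] obtained $n^{-1/2}+s_X\log p/n$ without sparsity of $\boldsymbol\beta$. Xie and Huang [16] recently studied general linear functionals and computational barriers. To our knowledge, the corresponding rates for $k\ge2$ have not been determined.

This paper makes three contributions.

- Under the LC with an unrestricted link, the correlation condition of [17] cannot be removed by any method. This holds at every sample size, even with identity covariance and a null index that has one nonzero entry (Theorem 3.1).
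- For Gaussian predictors, we construct a test that is honest for all links and all $\boldsymbol\beta$ when $s_X\log p\le cn$ (Theorem 3.2). Under the conditions in the abstract, we prove matching lower bounds in both regimes of $s_Y$ (Theorem 3.3). Thus $k$ enters the statistical rate itself, with no restriction on computation.
- We give a polynomial-time test with exponent $1/2$ in place of $(k+1)/(2k)$. For $k\ge2$ and $s_Y\ge Cn/\log p$, we prove a corresponding limit for low-degree polynomials (Theorem 3.4).

**Notation.** Let $\mathbf Z_j$ be $\mathbf X$ without $X_j$, and let $\boldsymbol\theta_j$ be the population regression coefficient of $X_j$ on $\mathbf Z_j$. Put $\eta_j=X_j-\mathbf Z_j^\top\boldsymbol\theta_j$ and $\sigma_j^2=\mathrm{Var}(\eta_j)$. We assume $p\ge2$ and write

$$r=\sqrt{\log(2p_0)/n},\qquad \omega_t=\sqrt{t\log p/n},\qquad \omega=\omega_{s_X}.$$

Mutual information is denoted by $I(\cdot\,;\cdot)$ and total variation distance by TV. The positive constants $c,C$ may change between lines.

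## 2 Group inference based on Hermite moments

Fix $M\ge2$. Let $\mathcal P(s_X)$ consist of the models (1.1) with $\mathbf X\sim N(0,\boldsymbol\Sigma)$, all eigenvalues of $\boldsymbol\Sigma$ in $[1/M,M]$, and $\max_j\|\boldsymbol\theta_j\|_0\le s_X$. Neither the link nor the sparsity of $\boldsymbol\beta$ is restricted. For a transformation $h$ with $|h|\le1$, define

$$\kappa_l=\mathbb E\{h(Y)H_l(T)\}\in[-1,1].$$

Our construction starts from two standard Gaussian identities.

**Proposition 2.1.** *Let $V$ be a linear form in $\mathbf X$ with variance one, and let $a=\mathrm{Corr}(V,T)$. For $l\ge1$,*

$$\mathbb E\{h(Y)H_l(V)\}=\kappa_la^l. \tag{2.1}$$

*If $V$ is a linear form in $\mathbf Z_j$, then also*

$$\mathbb E\{h(Y)H_{l-1}(V)\eta_j\}=\sqrt l\,\kappa_la^{l-1}\beta_j\sigma_j^2. \tag{2.2}$$

Taking $V=\eta_j/\sigma_j$ in (2.1) gives a signal of order $\beta_j^k$. Estimating $\boldsymbol\theta_j$ contaminates $\eta_j$ with a sparse linear form in $\mathbf Z_j$. This is harmful only if some sparse form is appreciably correlated with $T$. In that case we can find such a form and insert it into (2.2), which is linear in $\beta_j$. The procedure below combines these two possibilities.

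For each integer $t\ge1$, choose a $1/2$-net of the unit sphere in every coordinate subspace of $\mathbb R^{p-1}$ of dimension $\min(t,p-1)$. Their union $\mathcal U_t$ can be taken to have at most $(5p)^t$ elements. We write $\mathrm{MoM}_x$ for a median of means with $\lceil C_1x\rceil$ blocks.

**Algorithm 1: Group inference based on Hermite moments**

*Input:* the data, $h$, $k$, $s_X$, and an integer $t_0\ge1$.

Form five folds of size $m=\lfloor n/5\rfloor$. Carry out the following steps for each $j\in\mathcal G$ and $t\in\{2s_X,t_0\}$.

1. On fold 1, regress $X_j$ on $\mathbf Z_j$ by the Lasso with penalty $C_1\omega_1$. Keep the $s_X$ entries of largest magnitude to obtain $\hat{\boldsymbol\theta}_j$. Put $\hat\eta_j=X_j-\mathbf Z_j^\top\hat{\boldsymbol\theta}_j$.

2. For a linear form $L$, let $L^*$ be $L$ divided by its root mean square on fold 2.

3. On fold 3, compute
$$S_j=\mathrm{MoM}_{\log(2p_0)}\{h(Y)H_k(\hat\eta_j^*)\},\qquad A_{jt}(u)=\mathrm{MoM}_{t\log p}\{h(Y)H_k((\mathbf Z_j^\top u)^*)\}.$$
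Let $\hat u_{jt}$ maximize $|A_{jt}(u)|$ over $\mathcal U_t$, with maximum $\hat A_{jt}$. Define the pseudo-response
$$\widetilde Y_{jt}=h(Y)H_{k-1}\{(\mathbf Z_j^\top\hat u_{jt})^*\}.$$

4. On fold 4, compute $N_{jt}=\mathrm{MoM}_{\log(2p_0)}(\widetilde Y_{jt}\hat\eta_j)$ and, coordinatewise, $\hat{\boldsymbol\mu}_{jt}=\mathrm{MoM}_{\log p}(\widetilde Y_{jt}\mathbf Z_j)$.

5. On fold 5, find the vector $\phi\in\mathbb R^m$ of smallest Euclidean norm satisfying
$$\Big\|m^{-1}\sum_i\phi_i\mathbf Z_{ij}-\hat{\boldsymbol\mu}_{jt}\Big\|_\infty\le C_2\omega_1. \tag{2.3}$$
Use $\phi=0$ if there is none. Put $D_{jt}=N_{jt}-m^{-1}\sum_i\phi_i\hat\eta_{ij}$.

*Output:* reject $\mathbb H_{0,\mathcal G}$ if, for some $j$ and $t$,

$$|S_j|>C_3\{r+\omega^k(\hat A_{j,2s_X}+\omega)\}\qquad\text{or}\qquad|D_{jt}|>C_3(r+\omega^2). \tag{2.4}$$

Step 5 uses the approximate balancing idea of [1]; see also [2].

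**Remark 2.1.** The transformation $h$ may be estimated on a further independent subsample. If it is the empirical distribution function of that subsample, the test uses the responses only through their ranks, as in [17]. A fixed finite list of pairs $(h,k)$ can be combined by Bonferroni's inequality without changing the rates.

## 3 Theoretical properties

Throughout this section, $\alpha\in(0,1/2)$ is fixed.

### 3.1 Impossibility under the linearity condition

We first explain why Section 2 assumes more than the LC. Let $\mathcal N$ be the class of models (1.1), with arbitrary link, that satisfy the LC and

$$\boldsymbol\beta_{\mathcal G}=0,\qquad\|\boldsymbol\beta\|_0=1,\qquad\mathrm{Cov}(\mathbf X)=\mathbf I,\qquad\mathbb Ee^{v^\top\mathbf X}\le e^{\|v\|_2^2}\ \text{ for all }v.$$

These models meet the linearity, sub-Gaussian and sparsity conditions of [17], with every $\boldsymbol\theta_j=0$.

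**Theorem 3.1.** *Let $P$ be a model (1.1) with $\mathbf X\sim N(0,\mathbf I)$, $\mathbb E(T\mid Y)=0$, and $\beta_j=0$ for at least one $j\notin\mathcal G$. For every $n$, any test of level $\alpha$ over $\mathcal N$ has power at most $\alpha$ at $P$.*

For example, if $1\in\mathcal G$ and $p_0<p$, no such test can detect that $X_1$ matters when $Y=X_1^2$.

### 3.2 Size and power

**Theorem 3.2.** *Fix $k\ge1$ and $\kappa_*>0$. There are constants $C_1,C_2,C_3,c_0$ depending only on $(k,M,\alpha)$, and $K,c_1$ depending also on $\kappa_*$, with the following properties. Suppose $(s_X\vee t_0)\log p\le c_0n$ and the model belongs to $\mathcal P(s_X)$.*

*(i) Under $\mathbb H_{0,\mathcal G}$, Algorithm 1 rejects with probability at most $\alpha$.*

*(ii) It rejects with probability at least $1-\alpha$ if $|\kappa_k|\ge\kappa_*$ and*

$$\|\boldsymbol\beta_{\mathcal G}\|_\infty\ge K(r^{1/k}+\omega^{1+1/k}).$$

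*(iii) If $|\kappa_k|\ge\kappa_*$, $\|\boldsymbol\beta\|_0\le t_0$ and $(s_X\vee t_0)\log p\le c_1n$, the same power holds for $\|\boldsymbol\beta_{\mathcal G}\|_\infty\ge K(r+\omega^2)$.*

*(iv) The polynomial-time test that rejects when $\max_{j\in\mathcal G}|S_j|>C_3(r+\omega^k)$ has level $\alpha$. Its power is at least $1-\alpha$ if $|\kappa_k|\ge\kappa_*$ and $\|\boldsymbol\beta_{\mathcal G}\|_\infty\ge K(r^{1/k}+\omega)$.*

No moment of $Y$ is required, and only part (iii) uses sparsity of $\boldsymbol\beta$.

### 3.3 Minimax separation rate

Let $\mathcal P(g,s_X,s_Y)$ be the subclass of $\mathcal P(s_X)$ with link $g$ and $\|\boldsymbol\beta\|_0\le s_Y$. Let $\rho^*$ be the infimum of the $\rho$ for which some test of (1.2) has both error probabilities at most $\alpha$ throughout this subclass.

**Theorem 3.3.** *Let $g$ have generative exponent $k<\infty$ and finite Fisher information (Assumption A.1). There are constants $c,C,n_0$ depending only on $(g,M,\alpha)$ such that the following holds whenever*

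$$n\ge n_0,\qquad p\ge n^3,\qquad p_0\le p/2,\qquad 1\le s_X\le cn/\log p.$$

*(i) If $s_X+2\le s_Y\le cn/\log p$, then*

$$\rho^*\asymp\sqrt{\frac{\log(2p_0)}n}+\frac{s_X\log p}n.$$

*(ii) If $s_Y\ge Cn/\log p$, then*

$$\rho^*\asymp\left\{\frac{\log(2p_0)}n\right\}^{\frac1{2k}}+\left(\frac{s_X\log p}n\right)^{\frac{k+1}{2k}}.$$

*The implied constants depend only on $(g,M,\alpha)$.*

The lower bounds hold for each such link, even if the test knows it. The upper bounds are attained by a test whose level holds over all links. Honesty over the link therefore costs only a constant factor.

For $k=1$ the two rates coincide and have the form found in [2]. For $k\ge2$, a constant-factor change in $s_Y$ changes both exponents.

**Remark 3.1.** The lower bound for the first term in (ii) uses only $\boldsymbol\Sigma=\mathbf I$. The second term is the cost of the unknown covariance. It is dominated by the first exactly when

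$$s_X\log p\lesssim n^{k/(k+1)}\{\log(2p_0)\}^{1/(k+1)}.$$

Its exponent has a simple explanation. A sparse combination of nuisance predictors remains undetectable while its correlation with $X_j$ is a small multiple of $\omega$ and its correlation with $T$ is a small multiple of $\omega^{1/k}$. It then imitates a coefficient equal to the product of these correlations.

### 3.4 A limit for low-degree polynomials

Below, a mixture means a mixture of laws of the whole sample.

**Theorem 3.4.** *Fix $\gamma>0$. Assume the conditions of Theorem 3.3(ii), with $k\ge2$ and constants also allowed to depend on $\gamma$. Let $D\ge1$ be an integer with $s_X\ge2Dn^{1/k}$, and put $\delta=\sqrt{s_X/(nD)}$.*

*There are a null mixture $\bar P_0$ and an alternative mixture $\bar P_1$ from $\mathcal P(g,s_X,s_Y)$, the latter with $\|\boldsymbol\beta_{\mathcal G}\|_\infty=\delta$, and a law $Q$ such that $\mathrm{TV}(\bar P_1,Q)\le\gamma$ and*

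$$|\mathbb E_{\bar P_0}f-\mathbb E_Qf|\le Cp^{-1/12}\sqrt{\mathrm{Var}_Q(f)}.$$

*Here $f\in L^2(Q)$ is any polynomial of degree at most $D$ in the predictors, whose coefficients may be arbitrary functions of the responses.*

The separation $\delta$ equals $\omega/\sqrt{D\log p}$. If instead $s_X<2Dn^{1/k}$, then $\omega/\sqrt{D\log p}\lesssim r^{1/k}$, which Theorem 3.3 covers. Together these bounds come within a factor of order $\sqrt{D\log p}$ of Theorem 3.2(iv). Low-degree bounds are commonly used as evidence of computational hardness [9], but they do not prove it.

## 4 Examples

**Model 1: phase retrieval.** Let $Y=T^2+\xi$, where $\xi$ is standard normal or standard Cauchy. The Fisher information is $4$ or $2$, respectively, and symmetry gives $\mathbb E(T\mid Y)=0$.

If $F$ is the distribution function of $Y$, then $\mathbb E\{F(Y)\mid T\}$ is strictly increasing in $T^2$. Hence $k=2$, and the transformation $h=F$ of [17] has $\kappa_2>0$. Replacing $F$ by an independent estimate $\hat F$ changes $\kappa_2$ by at most $\sup|\hat F-F|$.

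Table 1: Rates for Model 1 under Theorem 3.3, with $p$ polynomial in $n$ and logarithms omitted.

| Setting | Separation rate | First term dominates for |
|---|---|---|
| Minimax, regime (i) | $n^{-1/2}+s_X/n$ | $s_X\lesssim n^{1/2}$ |
| Minimax, regime (ii) | $n^{-1/4}+(s_X/n)^{3/4}$ | $s_X\lesssim n^{2/3}$ |
| Polynomial-time test | $n^{-1/4}+(s_X/n)^{1/2}$ | $s_X\lesssim n^{1/2}$ |

**Model 2: every exponent occurs.** Let $\chi\ge0$ be a nonzero smooth function of compact support, and let $\varphi$ be the standard normal density. Take a binary response with

$$\Pr(Y=1\mid T=x)=\tfrac12+c\,\chi^{(k)}(x)/\varphi(x),$$

where $c>0$ is small enough to keep this probability in $[1/4,3/4]$. The Fisher information is finite, and integration by parts shows that the generative exponent is $k$.

## 5 Discussions

The question raised in [17] has a negative answer under the LC alone and a positive answer for Gaussian predictors. In the Gaussian case, the attainable rate depends on whether the nuisance part of the index is sparse enough to be learned.

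Several questions remain. Theorem 3.3 locates the transition in $s_Y$ only up to a constant factor. It does not treat $p<n^3$ or $s_Y<s_X+2$, although Theorem 3.2 remains valid there. Algorithm 1 uses conservative constants, and its power requires an informative transformation. We have not studied its numerical performance.

## A Appendix

### A.1 Technical assumption and standard results

**Assumption A.1.** Given $T=x$, the response has a density $f(y\mid x)$ with respect to a $\sigma$-finite measure $\mu$. The map $x\mapsto\sqrt{f(y\mid x)}$ is locally absolutely continuous, and

$$J=4\iint\{\partial_x\sqrt{f(y\mid x)}\}^2\varphi(x)\,dx\,d\mu(y)<\infty.$$

Besides chi-square and Bernstein tail bounds, we use the following results.

**(F1) Nodewise Lasso** [15, Theorems 7.13 and 7.16, with a union bound]. For any fixed failure probability, if $C_1$ is large and $s_X\log p\le cn$, all the Lasso estimators in Step 1 have Euclidean error at most $C\omega$.

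**(F2) Median of means** [10]. For $m$ i.i.d. variables of variance $v$ and $B\le m$ blocks, the error is at most $C\sqrt{vB/m}$ with probability at least $1-e^{-B/8}$.

**(F3) Hypercontractivity** [11]. If $V,V'$ are jointly Gaussian standard vectors with cross-covariance $\varrho\mathbf I$, $0\le\varrho\le1$, then $\mathbb E\{\psi(V)\psi(V')\}\le\|\psi(V)\|_{1+\varrho}^2$.

**(F4) Logarithmic Sobolev inequality** [8]. Under the standard normal law,

$$\mathbb E(\psi^2\log\psi^2)-\mathbb E\psi^2\log\mathbb E\psi^2\le2\mathbb E(\psi')^2.$$

**(F5) Filtering equation** [7]. Let $V$ be standard normal and $B$ a Brownian motion independent of $(V,Y)$. Let $\mathcal F_x$ be generated by $Y$ and $(zV+B_z)_{z\le x}$. For a polynomial $\psi$, the martingale $\mathbb E\{\psi(V)\mid\mathcal F_x\}$ has quadratic variation $\int_0^x\mathrm{Cov}\{\psi(V),V\mid\mathcal F_z\}^2dz$.

### A.2 Proofs of theorems

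**The proof of Proposition 2.1.** Identity (2.1) follows from $\mathbb E\{H_l(V)\mid T\}=a^lH_l(T)$ and $\epsilon\perp\mathbf X$.

For (2.2), apply (2.1) to $V\cos x+(\eta_j/\sigma_j)\sin x$. This form has variance one and correlation $a\cos x+\beta_j\sigma_j\sin x$ with $T$. Differentiate at $x=0$ and use $H_l'=\sqrt lH_{l-1}$. $\square$

**The proof of Theorem 3.1.** We borrow from [14] the idea of storing a variable in the fine scale of another. Choose $j\notin\mathcal G$ with $\beta_j=0$. Under $P$, the predictor $X_j$ is independent of $(\mathbf Z_j,Y)$, and

$$\mathbb E(\mathbf Z_j\mid Y)=\boldsymbol\beta_{-j}\mathbb E(T\mid Y)=0.$$

Let $F$ be the distribution function of $Y$, and $\Phi$ that of $N(0,1)$. For $\xi=(\xi_0,\ldots,\xi_{N-1})\in[0,1)^N$, define $P_\xi$ as follows. Draw $X_j\sim N(0,1)$ and set

$$L=\lfloor N\Phi(X_j)\rfloor,\qquad U=\{N\Phi(X_j)+\xi_L\}\bmod1,\qquad Y=F^{-1}(U).$$

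Then draw $\mathbf Z_j$ from its conditional law under $P$ given this value of $Y$.

For every $\xi$, the variable $U$ is uniform, so $(\mathbf Z_j,Y)$ has the same law as under $P$. The response is a function of $X_j$, and $\mathbb E(\mathbf Z_j\mid X_j)=0$. Thus (1.1) and the LC hold with index $X_j$, and $\mathrm{Cov}(\mathbf X)=\mathbf I$. Both $X_j$ and $\mathbf Z_j$ are standard Gaussian, so Cauchy–Schwarz gives the bound on the moment generating function. Hence $P_\xi\in\mathcal N$.

Now draw $\xi$ uniformly. The $n$ observed values of $L$ are distinct with probability at least $1-n^2/N$. Given any values of $X_j$ for which this occurs, the $n$ values of $U$ are independent and uniform. Therefore

$$\mathrm{TV}(\mathbb E_\xi P_\xi^n,P^n)\le n^2/N.$$

The power at $P$ is at most $\alpha+n^2/N$. Let $N\to\infty$. $\square$

**The proof of Theorem 3.2.** Define

$$\nu_j=\mathrm{Cov}(\mathbf Z_j,T),\qquad a_j(u)=\mathrm{Corr}(\mathbf Z_j^\top u,T),\qquad a_{jt}=\sup_{\|u\|_2=1,\ \|u\|_0\le t}|u^\top\nu_j|.$$

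The eigenvalue bounds and the net property give $a_{jt}\le\sqrt M$ and $\max_{u\in\mathcal U_t}|a_j(u)|\asymp a_{jt}$. Also $\sigma_j\asymp1$ and $r\le\sqrt2\,\omega$, and we may assume $\omega\le1$.

We work on the event of Lemma A.1 below. Its first expansion gives

$$c|\kappa_k|a_{jt}^k-C\omega_t\le\hat A_{jt}\le C|\kappa_k|a_{jt}^k+C\omega_t, \tag{A.1}$$

and the same lower bound for $|\kappa_k||a_j(\hat u_{jt})|^k$.

If $|\kappa_k|a_{jt}^k\ge C'\omega_t$ for a large constant $C'$, it follows that $|a_j(\hat u_{jt})|\ge ca_{jt}$. Since $|a_j(\hat u_{jt})|\le1$, the $O(\omega_t)$ term in the third expansion is then at most half of the leading term. Thus

$$|\kappa_k|a_{jt}^k\ge C'\omega_t\quad\Longrightarrow\quad|D_{jt}|\ge c|\kappa_k||\beta_j|a_{jt}^{k-1}-C(r+\omega^2). \tag{A.2}$$

*Part (i).* If $\beta_j=0$, Lemma A.1 and (A.1) give

$$|S_j|\le C(r+\omega^k|\kappa_k|a_{j,2s_X}^k)\le C\{r+\omega^k(\hat A_{j,2s_X}+\omega)\}$$

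and $|D_{jt}|\le C(r+\omega^2)$. Take $C_3$ larger than these constants.

*Part (ii).* Choose $j\in\mathcal G$ with $|\beta_j|\ge K(r^{1/k}+\omega^{1+1/k})$. Then

$$|\beta_j|^k\ge K^k(r+\omega^{k+1}). \tag{A.3}$$

Write $a=a_{j,2s_X}$, and let $c_2$ be a small constant.

Suppose first that $\omega a\le c_2|\beta_j|$. Lemma A.1 gives $|S_j|\ge c\kappa_*|\beta_j|^k-Cr$. By (A.1), the first threshold in (2.4) is at most $C(r+\omega^{k+1}+c_2^k|\beta_j|^k)$. Choose $c_2$ small and then $K$ large. By (A.3), the test rejects.

Suppose instead that $\omega a>c_2|\beta_j|$. Then $a^k\ge(c_2K)^k\omega$, so (A.2) applies with $t=2s_X$ when $K$ is large. Moreover,

$$|\beta_j|a^{k-1}\ge c_2^{k-1}\frac{|\beta_j|^k}{\omega^{k-1}}\ge c_2^{k-1}K^k(r+\omega^2).$$

For large $K$, the second inequality in (2.4) holds.

*Part (iii).* Take $j\in\mathcal G$ with the largest $|\beta_j|$. If $|\beta_j|>1/(2\sqrt M)$, part (ii) applies when $c_1$ is small. Otherwise,

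$$\boldsymbol\beta_{-j}^\top\nu_j=1-\beta_j\mathrm{Cov}(X_j,T)\ge\tfrac12.$$

Since $\|\boldsymbol\beta\|_2\le\sqrt M$, we have $a_{jt_0}\ge1/(2\sqrt M)$. For small $c_1$, (A.2) applies and gives rejection when $K$ is large.

*Part (iv).* Use $a_{j,2s_X}\le\sqrt M$ in the second expansion of Lemma A.1. It gives $|S_j|\le C(r+\omega^k)$ when $\beta_j=0$. It gives $|S_j|\ge c\kappa_*|\beta_j|^k-Cr$ when $|\beta_j|\ge K\omega$ and $K$ is large. $\square$

**The proof of Theorem 3.3.** For the upper bounds, take $h(Y)=\mathrm{sign}\,\mathbb E\{H_k(T)\mid Y\}$, so that $\kappa_k>0$. Apply Theorem 3.2 with $t_0=s_Y$ in (i) and $t_0=1$ in (ii).

For the lower bounds, fix $\gamma>0$ with $3\gamma<1-2\alpha$. For each term of each rate, it suffices to construct null and alternative mixtures within TV distance $3\gamma$. Perturbing the covariance and the coefficients along one random sparse direction follows [3]. The new point is that the two perturbations have different orders.

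Assume $1\in\mathcal G$ and $p\notin\mathcal G$. Put $q=\lfloor p/(5n)\rfloor$. For large $n$,

$$q\ge p^{1/2}\ge n^{3/2}.$$

Outside $\mathcal G\cup\{p\}$, reserve two disjoint sets of $nq$ predictors. From the first, form $s_X$ blocks of size $q$, and let $V$ be the random sparse linear form described in Lemma A.2.

We say that such a form is *hidden* when Lemma A.2 is applied with $S$ consisting of $Y$ and all predictors outside its blocks. This changes the sample law by at most $\gamma$, preserves the law of $S$, and makes the blocks independent of $S$. A form on $t\le n$ blocks of size $q$ can be hidden whenever its mutual information with $S$ is at most $ct\log p/n$. Unless stated otherwise, $\boldsymbol\Sigma=\mathbf I$.

*Step 1: the nuisance in (ii) acts as noise.* From the second reserved set, form a sparse linear form $\zeta$ on $t=\lceil C'n/\log p\rceil$ blocks. For large $n_0$ and $C$, we have $t\le n$ and $s_X+t\le s_Y$.

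In Steps 2 and 3, $\zeta$ is independent of the predictors outside its blocks. By Lemma A.3,

$$I(\zeta;S)\le I(T;Y)\le J/2.$$

For large $C'$, we can therefore hide $\zeta$, conditionally on any other random parameters. It then becomes unobserved standard normal noise.

*Step 2: the first term in (ii).* Let $j$ be uniform on $\mathcal G$ and $\delta=cr^{1/k}$. Compare

$$\text{null: }T=\zeta,\qquad\text{alternative: }T=\delta X_j+\sqrt{1-\delta^2}\,\zeta.$$

After hiding $\zeta$, the null has $Y\perp\mathbf X$. Under the alternative, Lemma A.3 gives

$$nI(X_j;Y)\le2n\delta^{2k}=2c^{2k}\log(2p_0).$$

Apply Lemma A.2 to the single block $\mathcal G$. For small $c$, it turns the alternative into the same independent law. Hence $\rho^*\gtrsim r^{1/k}$.

*Step 3: the second term in (ii).* Put $b=c\omega$, $a=b^{1/k}$ and $\delta=ab$, with $c$ small enough that $a\le1/2$. Under the null, let

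$$X_1=bV+\sqrt{1-b^2}\,\xi, \tag{A.4}$$

where $\xi$ and the other predictors are independent standard normals, and set

$$T=aV+\sqrt{1-a^2}\,\zeta.$$

The covariance has eigenvalues $1$ and $1\pm b$. Its inverse differs from the identity only on a principal submatrix of order $s_X+1$. Thus every $\boldsymbol\theta_j$ is $s_X$-sparse, and these are null models in the class.

First hide $\zeta$. Since $X_1\perp Y\mid V$, Lemma A.3 gives

$$I(V;X_1,Y)\le I(V;X_1)+I(V;Y)\le-\tfrac12\log(1-b^2)+2a^{2k}\le3b^2.$$

For small $c$, we can also hide $V$. The resulting law of one observation is

$$P_\delta:\qquad\mathbf X\sim N(0,\mathbf I),\qquad Y=g\big(\delta X_1+\sqrt{1-\delta^2}\,\xi',\epsilon\big), \tag{A.5}$$

where $\xi'$ is unobserved standard normal noise. Indeed, the correlation between $X_1$ and $T$ was $ab=\delta$.

Under the alternative, take $\boldsymbol\Sigma=\mathbf I$ and $T=\delta X_1+\sqrt{1-\delta^2}\,\zeta$. Hiding $\zeta$ also gives (A.5). Hence $\rho^*\gtrsim\omega^{1+1/k}$.

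*Step 4: the first term in (i).* Let $\delta=cr$ and $T=\delta X_j+\sqrt{1-\delta^2}X_p$. Under the alternative, $j$ is uniform on $\mathcal G$. Under the null, it is uniform on one reserved block of size $q$.

By Lemma A.3, $I(X_j;Y\mid X_p)\le\delta^2J/2$. Since $\log(2p_0)\le2\log q$, we can hide $X_j$ in both cases. The resulting laws coincide, so $\rho^*\gtrsim r$.

*Step 5: the second term in (i).* Let $b=c\omega$. Under the null, use (A.4) and $T=bV+\sqrt{1-b^2}X_p$. Under the alternative, use $\boldsymbol\Sigma=\mathbf I$ and

$$T=b^2X_1+\sqrt{1-b^2}X_p+\sqrt{b^2-b^4}\,V.$$

Both indices have at most $s_X+2$ nonzero entries. Under the null, $X_1\perp Y\mid(V,X_p)$, so

$$I(V;S)\le I(V;X_1)+I(V;Y\mid X_p)\le(1+J/2)b^2.$$

Under the alternative, $I(V;S)\le Jb^2/2$. We can therefore hide $V$ in both mixtures. The Gaussian vector $(X_1,X_p,T)$ has the same covariance in the two models, so the resulting laws coincide. Hence $\rho^*\gtrsim\omega^2$. $\square$

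**The proof of Theorem 3.4.** Let $Q=P_\delta^n$, with $P_\delta$ as in (A.5). Let $\bar P_1$ be the alternative mixture in Step 3, with the present $\delta$. Step 1 gives $\mathrm{TV}(\bar P_1,Q)\le\gamma$.

For $\bar P_0$, use (A.4) with $b=\delta\le1/2$, and take $T=V$. Write $V=w^\top W$, where $W$ contains the predictors in the $s_X$ blocks. Let $S$ contain $Y$ and the other predictors. Its law is the same under $P_\delta$ and under each of these null models.

Put $\lambda_l(S)=\mathbb E\{H_l(V)\mid S\}$ and $v_l=\mathbb E\lambda_l(S)^2\le1$. Up to scale, $X_1$ is the observation in (F5) at time $x=\delta^2/(1-\delta^2)$. For $1\le l<k$, the martingale for $\psi=H_l$ starts at zero. Cauchy–Schwarz and Jensen's inequality give

$$v_l\le x\{\mathbb EH_l(V)^4\,\mathbb EV^4\}^{1/2}\le C\delta^2,\qquad1\le l<k. \tag{A.6}$$

Expand $f$ in the orthonormal Hermite basis of $(W_1,\ldots,W_n)$, with coefficients depending on $(S_1,\ldots,S_n)$. For one observation and a multi-index $\mathbf m$ of total degree $l$,

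$$\mathbb E\{H_{\mathbf m}(W)\mid S,w\}=\lambda_l(S)\sqrt{l!/\mathbf m!}\;w^{\mathbf m}.$$

The degree-zero term has the same mean under $\bar P_0$ and $Q$. Applying Cauchy–Schwarz to the other terms, and then the multinomial theorem, yields

$$|\mathbb E_{\bar P_0}f-\mathbb E_Qf|^2\le\mathrm{Var}_Q(f)\sum_{d=1}^DB_d\,\mathbb E(w^\top w')^d. \tag{A.7}$$

Here $w'$ is an independent copy of $w$, and the nonnegative numbers $B_d$ are defined by

$$\sum_{d\ge0}B_dz^d=\Big(1+\sum_{l\ge1}v_lz^l\Big)^n.$$

At $z=D/s_X\le1/2$, (A.6) gives $\sum_{l\ge1}v_lz^l\le C\delta^2z+2z^k\le C/n$. Hence $\sum_dB_dz^d\le C$.

Now $w^\top w'=O/s_X$, where $O\sim\mathrm{Bin}(s_X,1/q)$. For $1\le d\le D$,

$$(O/s_X)^d=z^d(O/D)^d\le z^de^O1\{O\ge1\}.$$

The sum in (A.7) is therefore at most $C\,\mathbb E(e^O-1)\le Cs_X/q\le Cp^{-1/6}$. $\square$

### A.3 Some technical lemmas

**Lemma A.1.** *Under the conditions of Theorem 3.2, and in the notation of its proof, the following hold with probability at least $1-\alpha$, simultaneously for $j\in\mathcal G$, $t\in\{2s_X,t_0\}$ and $u\in\mathcal U_t$:*

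$$A_{jt}(u)=\kappa_ka_j(u)^k+O(\omega_t),$$

$$S_j=\kappa_k\tau_j^{-k}\{\beta_j\sigma_j^2+O(\omega a_{j,2s_X})\}^k+O(r),\qquad\tau_j\asymp1,$$

$$D_{jt}=\beta_j\sigma_j^2\{\sqrt k\,\kappa_ka_j(\hat u_{jt})^{k-1}+O(\omega_t)\}+O(r+\omega^2).$$

*The implied constants depend only on $(k,M,\alpha)$, and not on $C_3$.*

*Proof.* On each fold we condition on the preceding folds. We use a fixed number of union bounds, with constants chosen so that their failure probabilities sum to at most $\alpha$. Taking $c_0$ small ensures that no median of means has more than $m$ blocks.

*Fold 1.* Put $\Delta_j=\boldsymbol\theta_j-\hat{\boldsymbol\theta}_j$. Keeping the $s_X$ largest entries at most doubles the Lasso error. By (F1),

$$\|\Delta_j\|_0\le2s_X,\qquad\|\Delta_j\|_2\le C\omega,\qquad\omega_1\|\Delta_j\|_1\le C\omega^2. \tag{A.8}$$

Since $\hat\eta_j=\eta_j+\mathbf Z_j^\top\Delta_j$, its standard deviation $\tau_j$ satisfies $\tau_j\asymp1$. Moreover,

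$$\mathrm{Cov}(\hat\eta_j,T)=\beta_j\sigma_j^2+\nu_j^\top\Delta_j,\qquad|\nu_j^\top\Delta_j|\le C\omega a_{j,2s_X}. \tag{A.9}$$

*Fold 2.* Chi-square bounds show that the standard deviations of all $\hat\eta_j^*$ are $1+O(r)$. Those of all $(\mathbf Z_j^\top u)^*$ are $1+O(\omega_t)$, since there are at most $p(5p)^t$ such forms. For $l\le k$ and $|b-1|\le1/2$,

$$H_l(bx)=H_l(x)+\sum_{i=0}^lO(|b-1|)H_i(x). \tag{A.10}$$

Every variable to which a median of means is later applied has bounded variance. Indeed, it is the product of the bounded factor $h(Y)$ and a fixed polynomial in Gaussian variables of bounded variance.

*Fold 3.* By (F2), the sampling errors of $A_{jt}(u)$ and $S_j$ are uniformly $O(\omega_t)$ and $O(r)$. Their population values follow from (2.1), (A.9) and (A.10). This proves the first two expansions.

*Fold 4.* Let $\boldsymbol\mu_{jt}=\mathbb E(\widetilde Y_{jt}\mathbf Z_j)$. By (F2),

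$$\|\hat{\boldsymbol\mu}_{jt}-\boldsymbol\mu_{jt}\|_\infty\le C\omega_1,\qquad N_{jt}=\mathbb E(\widetilde Y_{jt}\eta_j)+\boldsymbol\mu_{jt}^\top\Delta_j+O(r). \tag{A.11}$$

Applying (2.2) to each term of (A.10), with $l=k-1$ there, gives

$$\mathbb E(\widetilde Y_{jt}\eta_j)=\beta_j\sigma_j^2\{\sqrt k\,\kappa_ka_j(\hat u_{jt})^{k-1}+O(\omega_t)\}.$$

*Fold 5.* Let $\pi=\mathrm{Cov}(\mathbf Z_j)^{-1}\boldsymbol\mu_{jt}$. The Gaussian variable $\mathbf Z_j^\top\pi$ has variance at most $\mathbb E\widetilde Y_{jt}^2\le C$. By Bernstein's inequality and (A.11), the weights $\mathbf Z_{ij}^\top\pi$ satisfy (2.3) for large $C_2$ and have norm at most $C\sqrt m$. This holds uniformly in $j$ and $t$. Hence the selected weights satisfy (2.3) and $\|\phi\|_2\le C\sqrt m$.

These weights depend only on earlier folds and on the $\mathbf Z_{ij}$ in fold 5. They are therefore independent of the Gaussian variables $\eta_{ij}$ in that fold, under both hypotheses. A union bound gives $m^{-1}\sum_i\phi_i\eta_{ij}=O(r)$. By (2.3), (A.8) and (A.11),

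$$m^{-1}\sum_i\phi_i\hat\eta_{ij}=\boldsymbol\mu_{jt}^\top\Delta_j+O(r+\omega^2).$$

Subtracting this from $N_{jt}$ proves the third expansion. $\square$

The next lemma uses a truncated second moment, as [13] does for linear regression. Hypercontractivity lets it apply to an arbitrary link.

**Lemma A.2.** *Let $(V,S)$ have a fixed joint law with $V\sim N(0,1)$. Divide $tq$ coordinates into $t$ blocks of size $q\ge t^{3/2}$. Let $w$ have one entry $t^{-1/2}$ in each block, at independent uniform positions, and zeros elsewhere.*

*Let $Q_w$ be the law of $(W,S)$, where $W=wV+(\mathbf I-ww^\top)W'$ and $W'$ is an independent standard Gaussian vector. Let $Q_0$ be the law of $(W',S)$. For every $\gamma>0$, there is $c_\gamma>0$ such that*

$$nI(V;S)\le c_\gamma t\log(2q)\quad\Longrightarrow\quad\mathrm{TV}(\mathbb E_wQ_w^n,Q_0^n)\le\gamma.$$

*Proof.* Write $I=I(V;S)$. Suppose first that $q\ge q_0$, where $q_0\ge2$ will be chosen below.

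Let $L(\mathbf v,\mathbf s)$ be the density of $n$ copies of $(V,S)$ relative to the product of their marginal laws. Then $dQ_w^n/dQ_0^n=L(\mathbf Ww,\mathbf S)$, where $\mathbf W$ is the sample matrix. Put

$$\Lambda=(t\log q)/12,\qquad\widetilde L=L\,1\{L\le e^\Lambda\}.$$

Under the joint law, $\mathbb E\log L=nI$ and $\mathbb E(\log L)_-\le1$. By Markov's inequality, the mass $\Delta$ removed by truncation satisfies

$$\Delta\le(nI+1)/\Lambda\le24c_\gamma+12/\log q.$$

For almost every $\mathbf s$, the function $\widetilde L(\cdot,\mathbf s)$ has Gaussian mean at most one and is bounded by $e^\Lambda$. Applying (F3) conditionally on $\mathbf S$ gives

$$\mathbb E_{Q_0^n}\{\widetilde L(\mathbf Ww,\mathbf S)\widetilde L(\mathbf Ww',\mathbf S)\}\le\exp(2\Lambda w^\top w').$$

For independent $w,w'$, we have $t\,w^\top w'\sim\mathrm{Bin}(t,1/q)$. Since $t\le q^{2/3}$, the second moment of $\mathbb E_w\widetilde L(\mathbf Ww,\mathbf S)$ is at most

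$$(1+e^{2\Lambda/t}/q)^t\le\exp(tq^{-5/6})\le\exp(q^{-1/6}).$$

Its mean is $1-\Delta$. Therefore

$$2\,\mathrm{TV}(\mathbb E_wQ_w^n,Q_0^n)\le\Delta+\{\exp(q^{-1/6})-1+2\Delta\}^{1/2}.$$

This is at most $2\gamma$ when $q_0$ is large and $c_\gamma$ is small.

If $q<q_0$, then $t\le q_0$. Convexity and Pinsker's inequality bound the distance by $\sqrt{nI/2}\le\{c_\gamma q_0\log(2q_0)\}^{1/2}$. Decrease $c_\gamma$ if necessary. $\square$

**Lemma A.3.** *Let $T=aV+R$, where $V\sim N(0,1)$ and $R\sim N(0,1-a^2)$ are independent. Let $Y=g(T,\epsilon)$ with $\epsilon$ independent of $(V,R)$.*

*(i) If $g$ has generative exponent $k$ and $|a|\le1/2$, then $I(V;Y)\le2a^{2k}$.*

*(ii) Under Assumption A.1, $I(V;Y\mid R)\le a^2J/2$. In particular, $I(T;Y)\le J/2$.*

*Proof.* By Mehler's formula, the density of $(V,Y)$ relative to the product of its marginals is

$$1+\sum_{l\ge k}a^lH_l(v)\,\mathbb E\{H_l(T)\mid Y=y\}.$$

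Mutual information is at most the chi-square divergence, which by orthogonality is at most $\sum_{l\ge k}a^{2l}\le2a^{2k}$. This proves (i).

For (ii), apply (F4) to $v\mapsto\sqrt{f(y\mid av+R)}$ and integrate over $y$ and $R$. The left side becomes $I(V;Y\mid R)$ and the right side becomes $a^2J/2$. Taking $a=1$ gives the last assertion. $\square$
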